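\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\renewcommand{\labelenumi}{\normalfont(\roman{enumi})}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\pE}{\mathsf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dG}{d_\Gamma}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\sgn}{sgn}

\title{A smoothness threshold for percolation of Gaussian\\
Whittle--Mat\'ern fields on metric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sign clusters of the Whittle--Mat\'ern fields
$u=(\kappa^2-\Delta)^{-\alpha/2}\W$ on metric graphs of bounded geometry.
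For $\alpha=1$ the field is the Gaussian free field, whose sign clusters are known to be bounded.
We show that $\alpha=1$ is a threshold. For $1/2<\alpha\le1$, all sign clusters are bounded.
For $\alpha>1$ and $\kappa=0$, there are unbounded clusters of both signs on every such graph whose
heat kernel decays uniformly with a polynomial exponent larger than $\alpha$.
If the graph is quasi-isometric to $\Z^d$ and $1<\alpha<d/2$, they also exist for all small $\kappa>0$.
In particular, the massless field on the cubic lattice, which is defined for $1/2<\alpha<3/2$,
percolates if and only if $\alpha>1$. For compact graphs, we deduce that the mean length of a sign
cluster can be bounded in terms of the model parameters and the local geometry alone exactly when
$\alpha\le1$. The proof for $\alpha>1$ uses the strict superharmonicity of the covariance function
in place of a Markov property.
\end{abstract}

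\section{Introduction}

Quantities observed along roads, rivers or blood vessels are naturally modelled by random fields on a
metric graph $\Gamma$. Bolin, Simas and Wallin \cite{BSW} introduced for this purpose the
Whittle--Mat\'ern fields, which up to a constant factor are the solutions of
\begin{equation}\label{eq:spde}
(\kappa^2-\Delta)^{\alpha/2}u=\W\qquad\text{on }\Gamma .
\end{equation}
Here $\Delta$ is the Kirchhoff Laplacian, $\W$ is Gaussian white noise, $\kappa$ is an inverse range,
and $\alpha>1/2$ sets the smoothness. Unlike the isotropic Mat\'ern models of \cite{AMR}, these fields
can be differentiable. Their regularity and Markov properties are well understood
\cite{BSW,BSWmarkov}, and the theory has recently been extended to intrinsic fields \cite{BCSW}.

Much less is known about the global shape of a realization. Applications often concern the region where
the field exceeds a level \cite{BL}, and on a network it matters whether this region breaks into small
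pieces or spans the whole graph. We consider the mean level, and call the connected components of
$\{u\neq0\}$ the \emph{sign clusters}. Large networks are idealized by infinite graphs, and the field
is said to \emph{percolate} if it has an unbounded sign cluster.

The case $\alpha=1$ has been studied in depth, since $u$ is then the Gaussian free field on the metric
graph, or cable system. Writing $\varrho$ for the covariance function and $s\leftrightarrow t$ for the
event that $s$ and $t$ lie in the same sign cluster, Lupu \cite{Lupu} proved that
\begin{equation}\label{eq:lupu}
\bbP(s\leftrightarrow t)=\frac2\pi\arcsin\frac{\varrho(s,t)}{\sqrt{\varrho(s,s)\varrho(t,t)}},
\end{equation}
and that there is no percolation on $\Z^d$, even for $\kappa=0$. The massless sign clusters are in fact
critical, and they have become a central example in percolation theory; see
\cite{DW,DPRcap,DPRdim}. These results rely on the first-order Markov property of the free field,
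which the other Whittle--Mat\'ern fields do not have \cite{BSWmarkov}.

We know of no result on the percolation of \eqref{eq:spde} for $\alpha\ne1$. The closest results
concern other index sets. On the vertices of $\Z^d$, $d\ge3$, the free field percolates above every
negative level \cite{BLM} and above level zero \cite{DPRsign}. The discrete membrane model, an analogue
of $\alpha=2$, does so in high dimensions \cite{CN}. In $\mathbb{R}^d$, $d\ge3$, the same is true for a
class of smooth fields with positive, rapidly decaying correlations \cite{DRRV}. Such results do not
settle the question on a metric graph, where the field can change sign inside an edge. Indeed, for
$\alpha=1$ this effect is what destroys percolation.

In this work we show that the smoothness parameter has a threshold at $\alpha=1$. On graphs of bounded
geometry, there is no percolation for $\alpha\le1$ (Theorem~\ref{thm:rough}). For $\alpha>1$, the
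massless field percolates as soon as the heat kernel at time $r$ is $O(r^{-\beta})$ for some
$\beta>\alpha$ (Theorem~\ref{thm:massless}). This is only slightly more than is needed for the field
to have bounded variance, and no symmetry of the graph is required. On graphs quasi-isometric to
$\Z^d$, with $1<\alpha<d/2$, percolation persists for small $\kappa>0$ (Theorem~\ref{thm:massive}).
Thus, an arbitrarily small increase of the smoothness makes Lupu's critical clusters infinite, already
in three dimensions.

The main idea is as follows. As in Bricmont, Lebowitz and Maes \cite{BLM}, we compare the field at a
point with its value where an independent Brownian motion first hits a cluster. For the free field,
the two are related by the Markov property. In general their difference is, formally, the integral of
$(\kappa^2-\Delta)u$ along the Brownian path. The kernel of $(\kappa^2-\Delta)^{1-\alpha}$ is
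nonnegative for $\alpha\ge1$, so the integrand is positively correlated with $u$, whereas the hitting
time decreases with $u$. The mean of the integral therefore has a sign. For $\alpha>1$ the inequality
is strict, and the gap controls the probability of hitting the cluster. Summing the resulting bound
over dyadic time scales produces an unbounded cluster.

The article is organized as follows. Section~\ref{sec:notation} fixes the notation and defines the
fields on infinite graphs. The main results are stated in Section~\ref{sec:results} and proved in
Section~\ref{sec:proofs}. Section~\ref{sec:compact} returns to compact graphs, and
Section~\ref{sec:discussion} discusses what remains open. Routine estimates are proved in the appendix.

\section{Metric graphs, fields and notation}\label{sec:notation}

\subsection{Metric graphs and Brownian motion}

Throughout, $\Gamma$ is a connected metric graph, compact or not, of \emph{bounded geometry}: the degrees
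are at most $D$ and the edge lengths lie in $[\ell_0,\ell_1]\subset(0,\infty)$. We write $\dG$ for the
geodesic distance, $B(s,r)$ for closed balls, and $\|\cdot\|$ for the norm of $L_2(\Gamma)$. By $\Z^d$
we also mean the metric graph with unit edges between nearest neighbours. The letters $c$ and $C$
denote positive constants whose values may change from line to line.

The operator $-\Delta$ is associated with the form $\|f'\|^2$ on the space $H^1(\Gamma)$ of continuous
functions with $f,f'\in L_2(\Gamma)$; see \cite{BK}. Let $p_r(s,t)$ be the kernel of $e^{r\Delta}$.
The function $\bar p(r)=\sup_s p_r(s,s)$ is nonincreasing and bounds $p_r(s,t)$. The diffusion $X$
generated by $\Delta$ is Brownian motion on $\Gamma$. It is always independent of the field, $\bbP_t$
is the joint law when $X_0=t$, and $X[a,b]=\{X_r:a\le r\le b\}$.

\begin{Lemma}\label{lem:heat}
With constants that depend only on $D,\ell_0,\ell_1$, we have:
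\begin{enumerate}
\item $\bar p(r)\le Cr^{-1/2}$ and $\|p_r(s,\cdot)-p_r(t,\cdot)\|^2\le C\dG(s,t)/r$ for $r\le1$, and
$\|p_r(s,\cdot)-p_r(t,\cdot)\|^2\le C\dG(s,t)^2\,\bar p(r)$ for $r\ge1$;
\item $\bbP_s(\sup_{r\le T}\dG(X_r,s)\ge\ell)\le Ce^{-c\ell^2/T}$ for $0<\ell\le1$ and $T>0$;
\item $p_r(s,t)\ge c$ for $r\in[1,2]$ and $\dG(s,t)\le c$.
\end{enumerate}
\end{Lemma}

By (ii) and the strong Markov property, $\sup_s\bbP_s(X[0,T]\not\subset B(s,R))\to0$ as $R\to\infty$.
In particular, $X$ does not explode. Our assumption on the large-scale geometry is
\begin{equation}\label{eq:H}
\bar p(r)\le Cr^{-\beta},\qquad r\ge1. \tag{$H_\beta$}
\end{equation}
It holds for every $\beta$ if the spectrum of $-\Delta$ is bounded away from zero, for instance on trees
in which all degrees are at least three.

We say that $\Gamma$ is \emph{quasi-isometric to $\Z^d$} if there are $a\ge1$ and a map $\iota$ from the
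vertices of $\Z^d$ to $\Gamma$, with $a$-dense image, such that
$a^{-1}|z-z'|-a\le\dG(\iota z,\iota z')\le a|z-z'|+a$. All $d$-periodic networks are of this type.
Such graphs satisfy volume doubling and the Poincar\'e inequality, and hence two-sided Gaussian heat
kernel bounds \cite{CSC,Sturm,BB}. We use three standard consequences: \eqref{eq:H} holds with
$\beta=d/2$, and for all $\ell,T,r>0$,
\begin{align}
\bbP_s\Bigl(\sup_{v\le T}\dG(X_v,s)\ge\ell\Bigr)&\le Ce^{-c\ell^2/T},\label{eq:exit}\\
\bbP_s\bigl(X_{r^2}\in B(t,r)\bigr)&\ge c\,e^{-C\dG(s,t)^2/r^2}.\label{eq:enter}
\end{align}

\subsection{Whittle--Mat\'ern fields}

Let $\alpha>1/2$ and $L=\kappa^2-\Delta$. We always assume that either $\kappa>0$, or $\kappa=0$ and
\eqref{eq:H} holds for some $\beta>\alpha$. With $c_\alpha^{-1}=\int_0^\infty r^{\alpha-1}e^{-r}dr$,
the solution of \eqref{eq:spde} is
\[
u(s)=\W(q_s),\qquad q_s=c_{\alpha/2}\int_0^\infty r^{\alpha/2-1}e^{-\kappa^2r}p_r(s,\cdot)\,dr,
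\]
and its covariance function is the kernel of $L^{-\alpha}$,
\begin{equation}\label{eq:cov}
\varrho(s,t)=c_\alpha\int_0^\infty r^{\alpha-1}e^{-\kappa^2r}p_r(s,t)\,dr .
\end{equation}
For compact $\Gamma$ this is the field of \cite{BSW}.

\begin{Lemma}\label{lem:field}
The field $u$ is well defined and has a continuous modification, which we always use. Moreover:
\begin{enumerate}
\item $c\le\varrho(s,s)\le C$, and $\|q_s-q_t\|\le C\min\{\dG(s,t),1\}^\gamma$ for some $\gamma>0$;
\item $\inf_s\bbP(u>1\text{ on }B(s,r))\ge c(r)>0$ for every $r>0$;
\item $\pE_t\sup_{r\le T}u(X_r)^2\le CT$ for $T\ge1$;
\item for $b,m>0$, $T\ge1$ and $0<\theta\le1$, except on an event of $\bbP_t$-probability at most
$C(b,m)T\theta^m$, we have $|u(X_r)-u(X_{r'})|<b$ and $\dG(X_r,X_{r'})<b$ for all $r,r'\in[0,T]$ with
$|r-r'|\le\theta$.
\end{enumerate}
For $\kappa>0$, the constants depend on $\Gamma$ only through $D,\ell_0,\ell_1$. If \eqref{eq:H} holds
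with $\beta>\alpha$, they can instead be chosen independent of $\kappa\in[0,1]$.
\end{Lemma}

We will also use Pitt's inequality \cite{Pitt}: increasing events of a Gaussian vector with nonnegative
covariances are positively correlated. It extends to continuous fields by approximation
\cite[Lemma~2.1]{DRRV}.

\section{Percolation of the sign clusters}\label{sec:results}

This section contains the main results, whose proofs are given in Section~\ref{sec:proofs}. Let
$\mathcal{C}(s)$ be the sign cluster of $s$. The first theorem extends to $\alpha<1$ what is known for
the free field \cite{Lupu,DPRcap}.

\begin{Theorem}\label{thm:rough}
Let $\Gamma$ have bounded geometry and let $1/2<\alpha\le1$. Suppose that $\kappa>0$, or that $\kappa=0$
and \eqref{eq:H} holds for some $\beta>\alpha$. Then all sign clusters are bounded, $\bbP$-a.s.
\end{Theorem}

Our main result shows that the restriction $\alpha\le1$ cannot be relaxed.

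\begin{Theorem}\label{thm:massless}
Let $\Gamma$ have bounded geometry and satisfy \eqref{eq:H}. Let $1<\alpha<\beta$ and $\kappa=0$. Then
\begin{enumerate}
\item both $\{u>0\}$ and $\{u<0\}$ have an unbounded component, $\bbP$-a.s.;
\item $\inf_{s\in\Gamma}\bbP(\mathcal{C}(s)\text{ is unbounded})>0$.
\end{enumerate}
\end{Theorem}

On Euclidean-like networks, percolation survives when the correlations decay exponentially.

\begin{Theorem}\label{thm:massive}
Let $\Gamma$ have bounded geometry and be quasi-isometric to $\Z^d$, $d\ge3$, and let $1<\alpha<d/2$.
There is $\kappa_0>0$ such that, for $0<\kappa<\kappa_0$, both $\{u>0\}$ and $\{u<0\}$ have an unbounded
component, $\bbP$-a.s.
\end{Theorem}

Combining the three theorems gives the following dichotomy.

\begin{Corollary}
Let $\Gamma$ be as in Theorem~\ref{thm:massive} and let $1/2<\alpha<d/2$. The following are equivalent:
$\alpha>1$; the field percolates a.s.\ for $\kappa=0$; the field percolates a.s.\ for some $\kappa>0$.
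\end{Corollary}

\section{Proofs of the results in Section~\ref{sec:results}}\label{sec:proofs}

\subsection{The case $\alpha\le1$}

For $\kappa>0$, the Cameron--Martin norm of $u$ is $\|f\|_\alpha=\|L^{\alpha/2}f\|$. If $\alpha<1$, the
spectral theorem shows that $\|f\|_\alpha^2$ is a constant multiple of
\[
\int_0^\infty\Bigl[(1-e^{-\kappa^2r})\|f\|^2
+\frac{e^{-\kappa^2r}}2\iint p_r(s,t)(f(s)-f(t))^2\,ds\,dt\Bigr]\frac{dr}{r^{1+\alpha}} .
\]
Hence
\begin{equation}\label{eq:contraction}
\|\psi\circ f\|_\alpha\le\|f\|_\alpha\quad\text{whenever $\psi$ is $1$-Lipschitz and $\psi(0)=0$,}
\end{equation}
which is also clear for $\alpha=1$. For a finite set $V\subset\Gamma$, let $\varrho_V$ be the covariance
matrix of $u|_V$.

\begin{Lemma}\label{lem:equilibrium}
If $\alpha\le1$, then $\varrho_V$ is invertible and $e_V=\varrho_V^{-1}\one$ has nonnegative entries.
\end{Lemma}

\begin{proof}
Let $\kappa>0$. The Cameron--Martin space contains $H^1(\Gamma)$, whose elements take arbitrary values
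on $V$, so $\varrho_V$ is invertible. Let $f$ be the unique minimizer of $\|f\|_\alpha$ subject to
$f\ge1$ on $V$. The optimality conditions give $f=\sum_{x\in V}e(x)\varrho(x,\cdot)$ with $e\ge0$.
By \eqref{eq:contraction} and uniqueness, $f=\min\{f,1\}$. Thus $f=1$ on $V$, and $e=e_V$. As
$\kappa\downarrow0$, the matrix $\varrho_V$ increases, as a quadratic form, to its value at $\kappa=0$,
so both claims pass to the limit.
\end{proof}

The next proof is a one-sided version of the capacity computations in \cite{DW,DPRcap}.

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Let $\mu$ be the uniform distribution on $n$ distinct vertices. The Sobolev inequality on the edges gives
$(\int g\,d\mu)^2\le Cn^{-1}(\|g\|^2+\|g'\|^2)$. Taking $g=e^{r\Delta/2}f$ and using duality, we get
$\iint p_r\,d\mu\,d\mu\le C(1+1/r)/n$. By \eqref{eq:cov} and dominated convergence,
\[
\Var\Bigl(\int u\,d\mu\Bigr)\le v_n:=c_\alpha\int_0^\infty r^{\alpha-1}e^{-\kappa^2r}
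\min\{\bar p(r),C(1+1/r)/n\}\,dr\longrightarrow0 .
\]
Set $\capa(V)=\one^\top e_V$. If $V$ contains the support of $\mu$, then $1=\mu^\top\varrho_Ve_V$, and
the Cauchy--Schwarz inequality gives $\capa(V)\ge1/v_n$.

Fix a vertex $s$ and a finite subgraph $\Gamma'\ni s$. Let $E$ be the event that $u(s)>0$ and the
component of $s$ in $\Gamma'\cap\{u>0\}$ contains at least $n$ vertices. Subdivide $\Gamma'$ by a finite
mesh. For a function $f$ with $f(s)>0$, let $V(f)$ consist of the mesh points joined to $s$ through mesh
points where $f>0$, together with their neighbours in the mesh. For $h>0$, let
\[
\mathcal{G}=\{f: f(s)>0\text{ and }f\ge-h/4\text{ on }V(f)\}.
\]
For each $V$, the set $\{f\in\mathcal{G}:V(f)=V\}$ is determined by $f|_V$. The law of $(u-h)|_V$ has
density $\exp(-h\,e_V^\top f|_V-h^2\capa(V)/2)$ with respect to that of $u|_V$. By
Lemma~\ref{lem:equilibrium}, this is at most $\exp(-h^2\capa(V)/4)$ on that set. Summing over $V$,
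\[
\bbP(u-h\in\mathcal{G})\le\pE\bigl[e^{-h^2\capa(V(u))/4};\,u(s)>0\bigr]
\le\tfrac12-\bigl(1-e^{-h^2/(4v_n)}\bigr)\bbP(E).
\]
As the mesh size tends to zero, continuity of $u$ shows that the left-hand side tends to
$\bbP(u(s)>h)\ge\frac12-h(2\pi\varrho(s,s))^{-1/2}$. The choice $h=2\sqrt{v_n}$ yields
$\bbP(E)\le2(v_n/\varrho(s,s))^{1/2}$. Letting $\Gamma'\uparrow\Gamma$ and $n\to\infty$, we see that
a.s.\ no positive cluster contains infinitely many vertices. The same holds for $-u$.
\end{proof}

\subsection{A hitting inequality}

We begin with a Gaussian lemma. A Borel set $\mathcal{D}\subset C(\Gamma)$ is \emph{decreasing} if
$f\in\mathcal{D}$ and $g\le f$ imply $g\in\mathcal{D}$.

\begin{Lemma}\label{lem:gauss}
Let $\mathcal{D}$ be decreasing, and let $(Z,\xi,u)$ be centered and jointly Gaussian.
\begin{enumerate}
\item If $\Cov(Z,u(\cdot))\ge0$, then $\pE[Z;u\in\mathcal{D}]\le0$.
\item Suppose that $\Var\xi\le1$, that $\varphi=\Cov(\xi,u(\cdot))\ge0$, and that
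$\Cov(Z,u(\cdot))\ge b\varphi$ with $b\ge0$. Then, for every $M\ge0$,
\[
-\pE[Z;u\in\mathcal{D}]\ge b\,e^{-M-1}
\bigl(\bbP(u\in\mathcal{D},\,u+\varphi\notin\mathcal{D})-2e^{-M^2/2}\bigr).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
For (i), assume that $\Var Z>0$ and write $u=u'+Z\Cov(Z,u(\cdot))/\Var Z$, with $u'$ independent of $Z$.
Given $u'$, the indicator of $\{u\in\mathcal{D}\}$ is nonincreasing in $Z$, which proves the claim.

For (ii), we can add independent noise to $\xi$ so that $\Var\xi=1$. By (i) applied to $Z-b\xi$, it is
enough to treat $Z=\xi$ and $b=1$. Write $u=u'+\xi\varphi$, with $u'$ independent of $\xi$. Given $u'$,
the event $\{u\in\mathcal{D}\}$ is a.s.\ equal to $\{\xi<x_0\}$ for some $x_0\in[-\infty,\infty]$.
Thus $-\pE[\xi;u\in\mathcal{D}\mid u']=g(x_0)$, where $g$ is the standard normal density. The event
$\{u\in\mathcal{D},u+\varphi\notin\mathcal{D}\}$ forces $\xi\in[x_0-1,x_0]$, and $g(x)\le e^{M+1}g(x_0)$
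for $x$ in this interval with $|x|\le M$. Since $\bbP(|\xi|>M)\le2e^{-M^2/2}$, the result follows.
\end{proof}

Fix a level $h\ge0$, a closed set $A$ and an open set $\Lambda$. For $f\in C(\Gamma)$, let
\[
S(f)=A\cup\bigcup\{\text{components of }\Lambda\cap\{f>h\}\text{ that meet }A\}.
\]
This set increases with $f$. We write $S=S(u)$ and $H=\inf\{r\ge0:X_r\in S\}$. The components above are
open, so
\begin{equation}\label{eq:absorb}
\text{if $f\ge u$, every component of $\Lambda\cap\{f>h\}$ that meets $\overline S$ is contained in $S(f)$.}
\end{equation}
Taking $f=u$ shows that $u(X_H)\le h$ whenever $X_0\notin S$, $H<\infty$ and $X_H\in\Lambda$.

Since $Lu$ need not be a function, we work in discrete time. Let $T=n\delta$, and let $J$ be the
smallest $j\le n$ with $X[0,j\delta]\cap S\ne\emptyset$, or $J=n$ if there is none. Define
\[
U_j=e^{-\kappa^2j\delta}u(X_{j\delta}),\qquad
Z(y)=u(y)-e^{-\kappa^2\delta}\int_\Gamma p_\delta(y,z)u(z)\,dz .
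\]
We have $U_0=U_J+\sum_{j<n}\one_{\{J>j\}}(U_j-U_{j+1})$. Given $u$, the event $\{J>j\}$ is determined by
the path up to time $j\delta$. The Markov property of $X$ therefore gives, for every event $F$
determined by $u$,
\begin{equation}\label{eq:dynkin}
\pE[u(t);F]=\pE_t[U_J;F]+\sum_{j<n}e^{-\kappa^2j\delta}\,
\pE_t\bigl[Z(X_{j\delta});\,F,\ X[0,j\delta]\cap S=\emptyset\bigr].
\end{equation}
By \eqref{eq:cov} and the semigroup property,
\begin{equation}\label{eq:super}
\Cov(Z(y),u(z))=c_\alpha\int_0^\infty
\bigl[r^{\alpha-1}-(r-\delta)^{\alpha-1}\one_{\{r>\delta\}}\bigr]e^{-\kappa^2r}p_r(y,z)\,dr .
\end{equation}
This is nonnegative if $\alpha\ge1$.

For the rest of Section~\ref{sec:proofs} we assume \eqref{eq:H}, $1<\alpha<\beta$ and
$0\le\kappa\le1$, and we set $\eta=\min\{\beta-\alpha,1\}/5$. Constants may depend on $\Gamma$,
$\alpha$ and $\beta$, but not on $\kappa$, $h$, $A$ or $\Lambda$. Define
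\[
\varphi_y=c_0\int_1^2p_r(y,\cdot)\,dr,\qquad \xi_y=\W(L^{\alpha/2}\varphi_y),
\]
so that $\Cov(\xi_y,u(\cdot))=\varphi_y$. For $r\ge1$ we have
$\|L^{\alpha/2}p_r(y,\cdot)\|\le\bar p(1)^{1/2}\sup_{\lambda\ge0}(1+\lambda)^{\alpha/2}e^{-\lambda/2}$,
so we can fix $c_0>0$ such that $\Var\xi_y\le1$ for all $y$. By Lemma~\ref{lem:heat}(iii), there is
$b_0>0$ with
\begin{equation}\label{eq:bump}
\varphi_y\ge b_0\quad\text{on }B(y,b_0).
\end{equation}
Because $\alpha>1$, the bracket in \eqref{eq:super} is at least $c\delta$ for $r\in[1,2]$ and
$\delta\le1/2$. This is the only place where the strict inequality is used. Together with
\eqref{eq:cov}, it gives
\begin{equation}\label{eq:strict}
\Cov(Z(y),u(\cdot))\ge c\delta\,\varphi_y,\qquad \Cov(u(y),u(\cdot))\ge c\,\varphi_y .
\end{equation}

The following proposition is the key step. It says that if $S$ misses a set $K$, but is likely to be
found by a Brownian motion started at $t\in K$, then $u(t)$ must be biased downwards.

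\begin{Proposition}\label{prop:key}
Let $K$ be compact, $t\in K$, $F=\{K\cap S=\emptyset\}$, and $T\ge1$ with $\kappa^2T\le1$. Then
\[
\bbP_t\bigl(F,\ X[0,T]\cap S\neq\emptyset\bigr)\le CT^\eta\,Y+CT^{-1},
\]
where $C$ does not depend on $K$, $t$ or $T$, and
\[
Y=h-\pE[u(t);F]+\bigl(T\,\bbP_t(X[0,T]\not\subset\Lambda)\bigr)^{1/2}.
\]
\end{Proposition}

\begin{proof}
Given $X$, the set $\mathcal{D}_r=\{f:(K\cup X[0,r])\cap S(f)=\emptyset\}$ is decreasing, and
$F=\{u\in\mathcal{D}_0\}$. We apply Lemma~\ref{lem:gauss} conditionally on $X$. In particular
$\pE[u(t);F]\le0$, so all three terms of $Y$ are nonnegative. Put
\[
M=\tfrac\eta2\log T,\qquad\theta=T^{-\eta/2},\qquad
Q(r)=\bbP_t(u\in\mathcal{D}_r,\ u+\varphi_{X_r}\notin\mathcal{D}_r),
\]
and consider the events
\[
E=F\cap\{X[0,T]\cap S\ne\emptyset\}\cap\{X[0,T]\subset\Lambda\},\qquad
E_1=E\cap\{u(X_H)<h-b_0/2\}.
\]
Since $\bbP_t(X[0,T]\not\subset\Lambda)\le Y$, it suffices to bound $\bbP_t(E)$.

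\emph{Step 1: the boundary term in \eqref{eq:dynkin}.} We split $F$ into three parts. On
$\{u\in\mathcal{D}_T\}$ we have $U_J=e^{-\kappa^2T}u(X_T)$, and the contribution is nonpositive by
Lemma~\ref{lem:gauss}(i). On $E$ we have $H\le J\delta\le H+\delta$ and $u(X_H)\le h$, so, as
$\delta=T/n\to0$,
\[
U_J\to e^{-\kappa^2H}u(X_H)\le h+e^{-1}(u(X_H)-h).
\]
On the rest of $F$, the path leaves $\Lambda$. Lemma~\ref{lem:field}(iii), dominated convergence and the
Cauchy--Schwarz inequality now give
\[
\limsup_{\delta\to0}\pE_t[U_J;F]\le h-c\,\bbP_t(E_1)
+C\bigl(T\,\bbP_t(X[0,T]\not\subset\Lambda)\bigr)^{1/2}.
\]

\emph{Step 2: the sum in \eqref{eq:dynkin}.} Denote this sum by $-\Sigma_\delta$. Step 1 shows that
$c\,\bbP_t(E_1)+\limsup_\delta\Sigma_\delta\le CY$. By \eqref{eq:strict} and Lemma~\ref{lem:gauss},
every term of $\Sigma_\delta$ is nonnegative, and
\[
\Sigma_\delta\ge c\,e^{-M}\Bigl(\delta\sum_{j<n}Q(j\delta)-2Te^{-M^2/2}\Bigr).
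\]
The same lemma with $Z=u(t)$ gives $Y\ge c\,e^{-M}(Q(0)-2e^{-M^2/2})$. Therefore
\begin{equation}\label{eq:three}
\bbP_t(E_1)+Q(0)+\limsup_{\delta\to0}\,\delta\sum_{j<n}Q(j\delta)\le Ce^MY+CTe^{-M^2/2}.
\end{equation}

\emph{Step 3: the times just before $H$.} Let $G$ be the event that the bounds in
Lemma~\ref{lem:field}(iv) hold with $b=b_0/2$. Taking $m=4/\eta$ gives $\bbP_t(G^c)\le C/T$.
Suppose that $E_2=(E\setminus E_1)\cap G$ occurs, and let $r\in[0,H]$ satisfy $H-r\le\theta$. On
$X[r,H]$ we then have $u>h-b_0$, and also $\varphi_{X_r}\ge b_0$ by \eqref{eq:bump}. Hence $X[r,H]$ is
a connected subset of $\Lambda\cap\{u+\varphi_{X_r}>h\}$ which contains $X_H\in\overline S$. By
\eqref{eq:absorb}, $X_r\in S(u+\varphi_{X_r})$, and so $u+\varphi_{X_r}\notin\mathcal{D}_r$. On the other
hand, $u\in\mathcal{D}_r$ if $r<H$ or $r=0$.

Consequently, on $E_2\cap\{H\le\theta\}$ the event defining $Q(0)$ occurs. On $E_2\cap\{H>\theta\}$, the
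event defining $Q(j\delta)$ occurs whenever $j\delta\in[H-\theta,H)$, and there are at least
$\theta/(2\delta)$ such indices $j<n$ if $\delta\le\theta/2$. Thus
\[
\bbP_t(E_2)\le Q(0)+\frac{2\delta}{\theta}\sum_{j<n}Q(j\delta).
\]
With \eqref{eq:three}, this gives $\bbP_t(E)\le C\theta^{-1}(e^MY+Te^{-M^2/2})+C/T$. Finally,
$\theta^{-1}e^M=T^\eta$, and $e^{-M^2/2}$ decays faster than any power of $T$.
\end{proof}

We now let $K$ be a Brownian path as well. The average of $u$ along a long path is small, so no event
can bias it by much.

\begin{Corollary}\label{cor:branch}
Let $T\ge1$, $\kappa^2T\le1$, $T/8\le T'\le2T$ and $0\le h\le T^{-2\eta}$. Let $X'$ be a Brownian motion
started at $x$, let $\sigma$ be independent and uniform on $[0,T']$, and let $X$ be a new Brownian motion
started at $X'_\sigma$. Then
\[
\bbP\bigl(X'[0,T']\cap S=\emptyset,\ X[0,T]\cap S\ne\emptyset\bigr)
\le CT^{-\eta}+CT\,\bbP_x(X[0,3T]\not\subset\Lambda)^{1/2}.
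\]
\end{Corollary}

\begin{proof}
By \eqref{eq:cov} and \eqref{eq:H}, for all $y\in\Gamma$ and $r\ge0$,
\[
\pE_y\,\varrho(y,X_r)\le c_\alpha\int_0^\infty v^{\alpha-1}\bar p(v+r)\,dv
\le C(1+r)^{\alpha-\beta}\le C(1+r)^{-4\eta}.
\]
As $4\eta<1$, the average $\bar u=\frac1{T'}\int_0^{T'}u(X'_r)\,dr$ satisfies
$\pE\,\bar u^2\le CT^{-4\eta}$. Condition on $(X',\sigma)$, apply Proposition~\ref{prop:key} with
$K=X'[0,T']$ and $t=X'_\sigma$, and take expectations. The event $F$ does not depend on $\sigma$, so
\[
-\pE[u(X'_\sigma);F]=-\pE[\bar u;F]\le CT^{-2\eta}.
\]
For the last term of $Y$, use Jensen's inequality and note that $X'$ up to time $\sigma$, followed by
$X$, is a Brownian motion started at $x$.
\end{proof}

\subsection{The massless field}

Let $\pi_x(T)=\bbP_x(X[0,T]\cap S=\emptyset)$.

\begin{proof}[Proof of Theorem~\ref{thm:massless}]
Fix $o\in\Gamma$ and take $h=0$, $\Lambda=\Gamma$ and $A=\{s:\dG(o,s)\ge k\}$. Set
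$\pi(T)=\sup_x\pi_x(T)$. Corollary~\ref{cor:branch} with $T'=T/2$ gives
\[
\pi(T/2)\le\pi(T)+CT^{-\eta},\qquad T\ge1 .
\]
Since $A\subset S$, we have $\pi(T)\le\sup_x\bbP_x(X_T\in B(o,k))$, which tends to zero as $T\to\infty$
by \eqref{eq:H}. Summing over dyadic scales yields $\pi(T)\le CT^{-\eta}$, with $C$ independent of $k$.

The set $S$ decreases as $k$ grows. Hence, with probability at least $1-CT^{-\eta}$, the compact set
$X[0,T]$ is met by positive clusters that reach arbitrarily far. This set lies in finitely many edges,
and a cluster that leaves these edges contains one of their endpoints. One of the clusters is
therefore unbounded, and we have shown that
\begin{equation}\label{eq:dense}
\sup_x\bbP_x\bigl(X[0,T]\text{ meets no unbounded component of }\{u>0\}\bigr)\le CT^{-\eta}.
\end{equation}
Letting $T\to\infty$ and using the symmetry $u\mapsto-u$ proves (i).

For (ii), choose $T$ such that the bound in \eqref{eq:dense} is at most $1/4$, and then $R$ such that
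$\sup_s\bbP_s(X[0,T]\not\subset B(s,R))\le1/4$. Each ball $B(s,R)$ meets an unbounded positive cluster
with probability at least $1/2$. By Pitt's inequality and Lemma~\ref{lem:field}(ii), this happens
together with $u>1$ on $B(s,R)$ with probability at least $c(R)/2$.
\end{proof}

\subsection{Small positive $\kappa$}

Let $\Gamma$ and $\alpha$ be as in Theorem~\ref{thm:massive}, with $\beta=d/2$. The hitting inequality is
now available only up to the spatial scale $1/\kappa$. However, its error is polynomially small, so it
can be iterated to a distance much larger than $1/\kappa$.

\begin{Lemma}\label{lem:seeds}
There is $\eta_1>0$ with the following property, where $R=\kappa^{-1-\eta_1/2}$. For every
$\varepsilon>0$ there is $r_0\ge2$ such that, for all small $\kappa>0$ and all $y,y'$ with
$2r_0^2<\dG(y,y')\le R$,
\[
\bbP\bigl(B(y,r_0^2)\text{ and }B(y',r_0^2)\text{ are joined in }\{u>\kappa\}\cap B(y,3R)\bigr)
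\ge1-\varepsilon .
\]
\end{Lemma}

\begin{proof}
Take $h=\kappa$, $A=B(y,r_0)$ and $\Lambda=\{s:\dG(y,s)<3R\}$, and define
$\Pi(x,r)=\sup_{z\in B(x,r)}\pi_z(r^2)$. We claim that, for a suitable $\eta_1$,
\begin{equation}\label{eq:step}
\Pi(x',r')\le\Pi(x,r)+Cr^{-\eta_1}
\end{equation}
whenever $x,x'\in B(y,R)$, $\dG(x,x')\le r$, $2\le r\le1/(2\kappa)$ and $r'\in\{r/2,r,2r\}$.

Let $z\in B(x',r')$. Consider the two paths of Corollary~\ref{cor:branch} with $X'_0=z$, $T'=r'^2$ and
$T=2r^2$. Its assumptions hold, since $\kappa\le T^{-1/2}\le T^{-2\eta}$. Let
$F=\{X'[0,T']\cap S=\emptyset\}$, and for a small constant $\lambda>0$ put
\[
G=\{\dG(X'_\sigma,z)\le\lambda r\sqrt{\log r}\},\qquad
w=\frac{\one_G\,\one_{\{X_{r^2}\in B(x,r)\}}}{\bbP_{X'_\sigma}(X_{r^2}\in B(x,r))}.
\]
By \eqref{eq:enter}, we can fix $\lambda$ so that $w\le Cr^{\eta}$. By \eqref{eq:exit},
$\bbP(G^c)\le Cr^{-\eta_1}$ for some $\eta_1\in(0,\eta]$, which we now fix. Since
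$\pE[w\mid u,X',\sigma]=\one_G$,
\begin{align*}
\pi_z(r'^2)&\le\bbP(G^c)+\pE[w;F]\\
&\le Cr^{-\eta_1}+Cr^\eta\,\bbP(F,\ X[0,T]\cap S\ne\emptyset)
+\pE\bigl[w;\,X[r^2,2r^2]\cap S=\emptyset\bigr].
\end{align*}
The weight $w$ does not depend on $u$, so the last term is at most $\Pi(x,r)$ by the Markov property.
By \eqref{eq:exit}, $\bbP_z(X[0,3T]\not\subset\Lambda)\le C\exp(-c\kappa^{-\eta_1})$, which decays faster
than any power of $\kappa$. Corollary~\ref{cor:branch} therefore bounds the middle term by
$Cr^{-\eta}$. This proves \eqref{eq:step}.

We have $\Pi(y,r_0)=0$ because $A\subset S$. Double the radius until it lies in
$(1/(4\kappa),1/(2\kappa)]$, move the centre to $y'$ along a geodesic in at most $4\kappa R+1$ steps, and
halve the radius back to $r_0$. Adding the errors in \eqref{eq:step}, we obtain
\[
\pi_{y'}(r_0^2)\le Cr_0^{-\eta_1}+C\kappa R\,\kappa^{\eta_1}=Cr_0^{-\eta_1}+C\kappa^{\eta_1/2}.
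\]
By \eqref{eq:exit}, a Brownian motion started at $y'$ leaves $B(y',r_0^2)$ by time $r_0^2$ with
probability at most $Ce^{-cr_0^2}$. Thus $S$ meets $B(y',r_0^2)$ with probability at least
$1-\varepsilon$ if $r_0$ is large and $\kappa$ is small. This ball is disjoint from $A$, so the result
follows.
\end{proof}

Paths that meet the same ball need not meet each other. We therefore glue them at balls on which the
field is positive, called seeds as in \cite{GM}. The truncation of the kernel used below is standard;
see \cite{DRRV,Severo}.

\begin{proof}[Proof of Theorem~\ref{thm:massive}]
Let $R$ be as in Lemma~\ref{lem:seeds}. For $z\in\Z^2\subset\Z^d$, set
$x_z=\iota(\lfloor R/(4a)\rfloor z)$. For small $\kappa$ we have $\dG(x_z,x_{z'})\le R/3$ if $z$ and $z'$
are neighbours, and $\dG(x_z,x_{z'})\ge bR|z-z'|$ in general, where $b=1/(8a^2)$.

\emph{Step 1: truncation.} Let $\tilde R=\kappa^{-1-\eta_1/4}$, and let $\chi_s$ be the function
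$2-\dG(s,\cdot)/\tilde R$ clipped to $[0,1]$. The field $\tilde u(s)=\W(\chi_sq_s)$ has nonnegative
covariances and depends only on the noise in $B(s,2\tilde R)$. By \eqref{eq:exit},
$\|p_r(s,\cdot)\one_{B(s,\ell)^c}\|^2\le C\bar p(r)e^{-c\ell^2/r}$. Since
$\kappa^2r+\ell^2/r\ge2\kappa\ell$, it follows that $\|q_s\one_{B(s,\ell)^c}\|\le Ce^{-c\kappa\ell}$.
Hence $\varrho(s,t)\le Ce^{-c\kappa\dG(s,t)}$, and the error $\zeta=u-\tilde u$ satisfies
\begin{equation}\label{eq:error}
0\le\Cov(\zeta(s),\zeta(t))\le C\exp\bigl(-c\kappa\max\{\tilde R,\dG(s,t)\}\bigr).
\end{equation}
On an edge, the $L_2$-norm of $\zeta(s)-\zeta(t)$ is at most $C\dG(s,t)^\gamma$ and at most
$Ce^{-c\kappa\tilde R}$, and thus at most their geometric mean. Kolmogorov's criterion on each of the
$O(R^d)$ edges meeting $B(x_z,4R)$ shows that $\zeta_z=\sup_{B(x_z,4R)}|\zeta|$ has mean at most
$CR^de^{-c\kappa\tilde R}$. This is less than $\kappa/8$ for small $\kappa$. For a finite set
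$I\subset\Z^2$, the sum $\sum_{z\in I}\zeta_z$ is the supremum of the Gaussian variables
$\sum_{z\in I}\pm\zeta(s_z)$, $s_z\in B(x_z,4R)$. By \eqref{eq:error}, their variances are at most
$C|I|e^{-c\kappa\tilde R}$. The Borell--TIS inequality \cite{AT} gives
\begin{equation}\label{eq:peierls}
\bbP(\zeta_z>\kappa/4\text{ for all }z\in I)\le\exp\bigl(-c\kappa^2e^{c\kappa\tilde R}|I|\bigr)
=:\omega_\kappa^{|I|},
\end{equation}
and $\omega_\kappa\to0$ as $\kappa\to0$.

\emph{Step 2: seeds.} Fix $\varepsilon>0$ and the corresponding $r_0$. Let $O_y$ be the event that
$\tilde u>\kappa/2$ on $B(y,r_0^2)$. For $y\in B(x_z,bR/3)$ and small $\kappa$, Lemma~\ref{lem:field}(ii)
and \eqref{eq:peierls} give $\bbP(O_y)\ge p_*$, where $p_*>0$ depends on $r_0$ but not on $\kappa$.
Fix an integer $N\ge1/(\varepsilon p_*)$. On a geodesic from $x_z$, choose a set
$V_z\subset B(x_z,bR/3)$ of $N$ points with mutual distances at least $bR/(3N)$. As
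$R/\tilde R\to\infty$, the events $O_y$, $y\in\bigcup_zV_z$, are independent for small $\kappa$. Define
the random measures
\[
\nu_z=\frac1N\sum_{y\in V_z}\frac{\one_{O_y}}{\bbP(O_y)}\,\delta_y .
\]
The total mass $|\nu_z|$ has mean one and variance at most $\varepsilon$, so
$\bbP(|\nu_z|<1/2)\le4\varepsilon$. If $\nu_z\ne0$, draw a point $y_z$ from $\nu_z/|\nu_z|$, using
independent extra randomness for each $z$. Orient the bonds of $\Z^2$ in the positive coordinate
directions. Call a bond $(z,z')$ \emph{good} if $y_z$ and $y_{z'}$ exist and are joined in
$\{\tilde u>\kappa/2\}\cap B(x_z,4R)$.

Let $y\in V_z$ and $y'\in V_{z'}$. By Lemma~\ref{lem:seeds} and \eqref{eq:peierls}, the balls
$B(y,r_0^2)$ and $B(y',r_0^2)$ are joined in this set with probability at least $1-2\varepsilon$. This
event is increasing in $\tilde u$, and on $O_y\cap O_{y'}$ it implies that $y$ and $y'$ are joined.
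Pitt's inequality gives
\[
\bbP(O_y\cap O_{y'},\ y\text{ and }y'\text{ are not joined})\le2\varepsilon\,\bbP(O_y)\bbP(O_{y'}).
\]
The $\nu_z\otimes\nu_{z'}$-measure of the pairs that are not joined thus has mean at most $2\varepsilon$.
Distinguishing whether both total masses are at least $1/2$, we find that a bond fails to be good with
probability at most $8\varepsilon+4\cdot2\varepsilon=16\varepsilon$.

\emph{Step 3: Peierls' argument.} Whether $(z,z')$ is good depends only on the noise in $B(x_z,5R)$ and
on the extra randomness at $z$ and $z'$. Hence there is $k$, depending only on $a$, such that any $m$
bonds include at least $m/k$ whose states are independent. Call $(z,z')$ \emph{open} if it is good and
$\zeta_z\le\kappa/4$. If $n$ given bonds are all closed, then at least $n/2$ of them are not good, or
$\zeta_z>\kappa/4$ for at least $n/4$ of their initial points. This has probability at most
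\[
2^n\bigl((16\varepsilon)^{n/(2k)}+\omega_\kappa^{n/4}\bigr)\le2\cdot10^{-n},
\]
provided that first $\varepsilon$ and then $\kappa$ are small enough. At most $n3^n$ dual circuits of
length $n$ surround the origin. By the Borel--Cantelli lemma, a.s.\ only finitely many of them cross
closed bonds exclusively, so there is an infinite self-avoiding path of open bonds. The corresponding
points $y_z$ lie in one unbounded component of $\{u>\kappa/4\}$. The same applies to $-u$.
\end{proof}

\section{Consequences for compact metric graphs}\label{sec:compact}

We now return to the setting of \cite{BSW}. Every compact metric graph has bounded geometry, and on each
of them the exact formulas for $\alpha=1$ become inequalities on the two sides of the threshold. Let $g$
be the kernel of $L^{-1}$.

\begin{Proposition}\label{prop:twopoint}
Let $\Gamma$ be compact, $\kappa>0$ and $s\ne t$.
\begin{enumerate}
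\item If $1/2<\alpha\le1$, then \eqref{eq:lupu} holds with ``$\le$'' in place of ``$=$''.
\item If $\alpha\ge1$, then $\pE[|u(t)|;\,s\leftrightarrow t]\ge\pE|u(s)|\;g(s,t)/g(s,s)$.
\end{enumerate}
\end{Proposition}

\begin{proof}
For (i), let $V\ni s,t$ be finite. We have $x^\top\varrho_V^{-1}x=\min\{\|f\|_\alpha^2:f|_V=x\}$. By
\eqref{eq:contraction}, this form does not increase when $x$ is replaced by $|x|$, so the off-diagonal
entries of $\varrho_V^{-1}$ are nonpositive. Given $|u|$ on $V$, the signs therefore form a ferromagnetic
Ising model, as for the free field \cite{LW}, and their correlations are nonnegative \cite{Griffiths}.
Letting $V$ increase to a dense set, martingale convergence gives
$\pE[\sgn(u(s)u(t))\mid|u|]\ge0$. The event $\{s\leftrightarrow t\}$ is determined by $|u|$, and the two
signs agree on it. Thus $\bbP(s\leftrightarrow t)\le\pE\sgn(u(s)u(t))$, which is the right-hand side of
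\eqref{eq:lupu}.

For (ii), take $A=\{s\}$, $\Lambda=\Gamma$ and $h=0$, and let $F$ in \eqref{eq:dynkin} be the sure event.
By \eqref{eq:super} and Lemma~\ref{lem:gauss}(i), $\pE_tU_J\ge0$. Letting $\delta\to0$ and then
$T\to\infty$ gives $\pE_t[e^{-\kappa^2H}u(X_H)]\ge0$. If $u(s)>0$, the integrand equals $u(t)$ when
$s\leftrightarrow t$, and zero otherwise. If $u(s)\le0$, then $S=\{s\}$, and the conditional mean of the
integrand given $u$ is $u(s)g(s,t)/g(s,s)$. The claim follows by the symmetry $u\mapsto-u$.
\end{proof}

Let $|\mathcal{C}(s)|$ be the total length of the sign cluster of $s$. The next result shows that
$\alpha=1$ decides whether the local geometry controls this length.

\begin{Corollary}
Let $\alpha>1/2$, and let $\chi(\kappa,D,\ell_0,\ell_1)$ be the supremum of $\pE|\mathcal{C}(s)|$ over
all compact metric graphs with degrees at most $D$ and edge lengths in $[\ell_0,\ell_1]$, and all points
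$s$. Then $\chi$ is finite for all $\kappa>0$ and all $D,\ell_0,\ell_1$ if and only if $\alpha\le1$.
\end{Corollary}

\begin{proof}
Let $\alpha\le1$. We have $\frac2\pi\arcsin x\le x$ on $[0,1]$ and
$\int_\Gamma\varrho(s,t)\,dt=\kappa^{-2\alpha}$. Proposition~\ref{prop:twopoint}(i) therefore gives
$\pE|\mathcal{C}(s)|\le\kappa^{-2\alpha}/\inf_t\varrho(t,t)$, and Lemma~\ref{lem:field}(i) applies.

Let $\alpha>1$. Choose $d>2\alpha$, and $\kappa$ as in Theorem~\ref{thm:massive} for $\Z^d$. By
translation invariance, the origin lies in an unbounded positive cluster with some probability
$\vartheta>0$. Let $u_n$ be the field on the compact graph $\Z^d\cap[-n,n]^d$. The Brownian motions on the
two graphs agree until they reach the boundary of the cube. Hence the heat kernels converge weakly, and
then pointwise by the equicontinuity in Lemma~\ref{lem:heat}(i). By \eqref{eq:cov} the covariances
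converge, and by Lemma~\ref{lem:field}(i), $u_n\to u$ in law in $C(B(0,m))$ for every $m$. The existence
of a positive path in $B(0,m)$ from the origin to distance $m$ is an open event. Thus
$\liminf_n\pE|\mathcal{C}(0)|\ge\vartheta m$ for every $m$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The parameter $\alpha$ is usually chosen to match the local regularity of data. Our results show that it
also governs the connectivity of the excursion sets. For $\alpha\le1$, no choice of the range produces an
unbounded sign cluster. For $1<\alpha<d/2$ on a $d$-dimensional network, a long but finite range is
enough.

Several cases remain open. Theorem~\ref{thm:massive} does not cover $\alpha\ge d/2$, where the variance
diverges as $\kappa\to0$ and the averaging in Corollary~\ref{cor:branch} fails. In particular, the
differentiable fields are covered only for $d\ge4$, and we prove nothing about percolation for $\alpha>1$
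on two-dimensional networks. On other graphs satisfying \eqref{eq:H}, we have proved percolation only for
$\kappa=0$. For the massless field, we have not shown percolation above a strictly positive level; our
argument would give this if the factor $T^\eta$ could be removed from Proposition~\ref{prop:key} in a
suitable form. Finally, it would be interesting to determine how the density of the unbounded clusters
behaves as $\alpha\downarrow1$, since this is a new way of approaching the critical model of \cite{Lupu}.

\appendix
\section{Heat kernel and sample path estimates}

\begin{proof}[Proof of Lemma~\ref{lem:heat}]
(i) Let $\|f\|=1$ and $f_r=e^{r\Delta}f$. The spectral theorem gives $\|f_r\|\le1$ and
$\|f_r'\|\le r^{-1/2}$. On each edge, $\sup f_r^2\le C\|f_r\|(\|f_r\|+\|f_r'\|)$, and along a geodesic,
$|f_r(s)-f_r(t)|^2\le\dG(s,t)\|f_r'\|^2$. The bounds for $r\le1$ follow by duality. For $r\ge1$, both
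$f_r$ and $f_r''=e^{r\Delta/2}\Delta e^{r\Delta/2}f$ are bounded by $C\bar p(r)^{1/2}$. As the edge
lengths are at least $\ell_0$, so is $f_r'$, which gives the last bound.

(ii) After changing $c$, we may assume that $\ell\le\ell_0/5$. If $B(s,\ell)$ contains no vertex, then
$X$ is a one-dimensional Brownian motion while it stays in this ball. Otherwise the ball contains exactly
one vertex $v$, and $\dG(X_r,v)$ is a reflected Brownian motion, which must oscillate by at least $\ell/2$
for $X$ to reach distance $\ell$ from $s$. In both cases the reflection principle applies.

(iii) By (ii), there is $r_1\in(0,1/4]$ with $\bbP_s(X_{r_1}\in B(s,1))\ge1/2$ for all $s$. The
Cauchy--Schwarz inequality gives $p_{2r_1}(s,s)\ge c$. The function $r\mapsto p_r(s,s)$ is log-convex
and $p_{r_1}(s,s)\le C$, so $p_r(s,s)\ge c$ on $[1,2]$. Finally, (i) shows that
$|p_r(s,t)-p_r(s,s)|\le C\dG(s,t)^{1/2}$ for such $r$.
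\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
We have $\|p_r(s,\cdot)\|\le\bar p(r)^{1/2}$, so the integral defining $q_s$ converges in $L_2(\Gamma)$,
uniformly in $s$. Fix $0<\gamma<\min\{\alpha-1/2,1/2\}$. Interpolating the bounds in
Lemma~\ref{lem:heat}(i) gives
$\|p_r(s,\cdot)-p_r(t,\cdot)\|\le C\dG(s,t)^\gamma r^{-1/4-\gamma/2}$ for $r\le1$. Integrating this and
the bound for $r\ge1$ proves the upper bounds in (i). The lower bound follows from \eqref{eq:cov} and
Lemma~\ref{lem:heat}(iii), and continuity from Kolmogorov's criterion. Under \eqref{eq:H} with
$\beta>\alpha$, all integrals converge without the factor $e^{-\kappa^2r}$, which gives the uniformity
in $\kappa$.

By (i), $\bbP(u(s)>2)\ge2c'$ for some $c'>0$. By Kolmogorov's criterion, there is $\ell>0$ such that $u$
oscillates by less than one on any segment of length $\ell$ with probability at least $1-c'$. Thus $u>1$
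on such a segment with probability at least $c'$. A ball of radius $r$ is covered by a bounded number
of segments, and (ii) follows from Pitt's inequality.

Finally, (i) and Lemma~\ref{lem:heat}(ii) give, for all $p\ge1$ and $|r-r'|\le2$,
\[
\pE_t|u(X_r)-u(X_{r'})|^p+\pE_t\min\{\dG(X_r,X_{r'}),1\}^p\le C_p|r-r'|^{\gamma p/2}.
\]
By Kolmogorov's criterion, on each time interval $[j,j+2]$ the H\"older seminorms of order $\gamma/4$ of
$u(X_\cdot)$, and of $X$ in the metric $\min\{\dG,1\}$, have uniformly bounded moments of all orders.
Summing over the integers $0\le j\le T$ proves (iii), and Markov's inequality then gives (iv).
\end{proof}

\end{document}
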